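# Telling Responses from Covariates in the Contaminated Gaussian Cluster-Weighted Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster-weighted model (CWM) requires the variables to be split into responses and covariates. All splits give the same family of Gaussian CWMs. We ask whether the density of a contaminated Gaussian CWM determines its split. Covariates and errors are assumed to be contaminated in every cluster, and at least one slope to be nonzero.

The split is determined whenever no four clusters share a centre, and four cannot be increased in dimension three or more. Exchanging the responses with the covariates needs at least six concentric clusters. An explicit bivariate model achieves the exchange with seven; whether six suffice is left open. The split is also identifiable, for any number of clusters, among models that satisfy the usual distinctness condition, have at most a fraction $1-\alpha^*$ of outliers in each cluster, and have clusters whose masses of typical points differ by a factor less than $\alpha^*/(1-\alpha^*)$. This constant is sharp in every dimension. Without these restrictions, any model can be made ambiguous by adding finitely many clusters of arbitrarily small total weight.

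## 1. Introduction

Let $W$ be a continuous $d$-variate random vector observed in a heterogeneous population. When $W$ is split into covariates $X$ and responses $Y$, the cluster-weighted model (CWM; Gershenfeld, 1997) describes each cluster by a distribution for $X$ and a regression of $Y$ on $X$. Punzo and McNicholas (2017) take both the covariates and the regression errors to be contaminated Gaussian. Their model labels each member of a cluster as a typical point, an outlier, a good leverage point or a bad leverage point.

These labels depend on the split, and their identifiability result compares only models with the same split. In their application, to the heights of students and of their fathers, the response is evident. Often it is not, and there are $2^d-2$ splits to choose from. The Gaussian CWM cannot help, because under every split it is just a Gaussian mixture for $W$ (Ingrassia et al., 2012). This paper asks whether contamination reveals which variables are the responses.

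The closest earlier work concerns the direction of causal models.

1. In a single population, linearity and independent non-Gaussian errors determine the direction (Shimizu et al., 2006).
2. Shimizu and Hyvärinen (2008) and Tanaka et al. (2014) give estimation methods for mixtures of such models.
3. Hu et al. (2018) derive differential equations that a reversible mixture of additive noise models must satisfy, when the cause has the same distribution in all clusters.
4. Varambally et al. (2023) and Hulsman et al. (2026) identify the components of mixtures of causal models, for instance under equal-variance Gaussian errors or exponential-family errors.

These results do not settle our question. In a CWM the distribution of the covariates changes with the cluster. Moreover, each contaminated cluster is itself a Gaussian mixture, and the parts of such clusters can be regrouped (cf. Di Zio et al., 2007). We show that a regrouping can reverse every regression at once, so that the direction is lost in a mixture although each cluster alone determines it. We also give sharp conditions that prevent a change of split.

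Section 2 fixes the notation. Section 3 gives conditions for identifiability, and Section 4 constructs models with two representations. Section 5 treats the choice of the split from data, and Section 6 lists what remains open. Proofs are in the appendices.

## 2. The model

Write $\phi$ for the Gaussian density and

$$f(w;\mu,\Sigma,\alpha,\eta)=\alpha\,\phi(w;\mu,\Sigma)+(1-\alpha)\,\phi(w;\mu,\eta\Sigma),$$

where $\Sigma$ is positive definite, $0<\alpha<1$ and $\eta>1$. A *split* is a partition of the coordinates of $W$ into nonempty sets $X$ and $Y$. The contaminated Gaussian CWM for this split is

$$p(x,y)=\sum_{j=1}^k\pi_j\,f(y;\beta_{0j}+B_jx,\Sigma_{Y|j},\alpha_{Y|j},\eta_{Y|j})\,f(x;\mu_{X|j},\Sigma_{X|j},\alpha_{X|j},\eta_{X|j}),\tag{1}$$

where the $\pi_j$ are positive and sum to one.

Let $G_j(s,t)$ be the Gaussian law under which $X\sim N(\mu_{X|j},s\Sigma_{X|j})$ and $Y\mid x\sim N(\beta_{0j}+B_jx,t\Sigma_{Y|j})$. Cluster $j$ is a mixture of four distinct such laws, which we call its *parts* (Table 1). Their common mean is the *centre* of the cluster.

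**Table 1.** The parts of cluster $j$.

| Part | $(s,t)$ | Weight in (1) |
|---|---|---|
| typical | $(1,1)$ | $\tau_j=\pi_j\alpha_{X\mid j}\alpha_{Y\mid j}$ |
| good leverage | $(\eta_{X\mid j},1)$ | $\pi_j(1-\alpha_{X\mid j})\alpha_{Y\mid j}$ |
| outlier | $(1,\eta_{Y\mid j})$ | $\pi_j\alpha_{X\mid j}(1-\alpha_{Y\mid j})$ |
| bad leverage | $(\eta_{X\mid j},\eta_{Y\mid j})$ | $\pi_j(1-\alpha_{X\mid j})(1-\alpha_{Y\mid j})$ |

The *imbalance* of the model is $\kappa=\max_j\tau_j/\min_j\tau_j$.

The model is *regular* if no two clusters have both the same coefficients $(\beta_{0j},B_j)$ and proportional matrices $\Sigma_{Y|j}$. This is the distinctness condition in the identifiability result of Punzo and McNicholas (2017). It makes all $4k$ parts distinct.

For detecting atypical points, those authors bound the $\alpha$'s below by a constant $\alpha^*$. Throughout, we let

$$\alpha^*\in[1/2,1),\qquad \rho=\frac{\alpha^*}{1-\alpha^*}.$$

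A *second representation* of (1) is a contaminated Gaussian CWM for a different split, with any number of clusters, that gives $W$ the same distribution. Its parameters carry a tilde. If all $B_j=0$, the two factors in (1) can simply trade roles. We therefore call a second representation *trivial* if its split exchanges $X$ with $Y$ and all $B_j=0$.

## 3. Identifiability of the split

### 3.1. Arbitrary splits

A change of split forces a drastic change of labels.

**Proposition 1.** *Suppose that model (1) has a nontrivial second representation. Then each of the two models has a cluster whose four parts occur in the other model only as outlier parts. Each also has a cluster whose four parts occur in the other model only as good leverage parts.*

*Proof.* See Appendix B. ∎

This yields three obstructions.

**Proposition 2.** *Suppose that model (1) has a nontrivial second representation.*

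*(a) At least four clusters of (1) have the same centre.*

*(b) If $\tilde\alpha_{Y|l}\ge\alpha^*$ for all $l$, then $\min_j\pi_j<1-\alpha^*$.*

*(c) If both models are regular, and $\alpha_{Y|j}\ge\alpha^*$ and $\tilde\alpha_{Y|l}\ge\alpha^*$ for all $j,l$, then $\kappa\tilde\kappa\ge\rho^2$.*

*Proof.* See Appendix B. ∎

Apart from the trivial case, the split is thus identifiable when $k\le3$. For any $k$, it is identifiable among regular models with all $\alpha_{Y|j}\ge\alpha^*$ and $\kappa<\rho$. With $\alpha^*=0.95$, for example, the typical masses may differ by any factor below 19.

### 3.2. Exchanging responses and covariates

A complete exchange, which is the only possible change when $d=2$, requires more clusters.

**Proposition 3.** *Suppose that some $B_j\neq0$, and that (1) has a second representation with covariates $Y$ and responses $X$. Then at least six clusters of (1) have the same centre.*

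*Proof.* See Appendix C. ∎

This holds in every dimension and needs neither regularity nor a bound on the $\alpha$'s.

## 4. Models with two representations

### 4.1. A reversible bivariate model

Each line of Table 2 defines a bivariate cluster, centred at the origin, through

$$B=\frac3a,\qquad \Sigma_X=\frac a{u^+},\qquad\eta_X=\frac{u^+}{u^-},\qquad\Sigma_Y=\frac{v^-}a,\qquad\eta_Y=\frac{v^+}{v^-}.$$

Its parts, in the order of Table 1, correspond to $(u,v)=(u^+,v^-)$, $(u^-,v^-)$, $(u^+,v^+)$, $(u^-,v^+)$. They have covariance matrices

$$\frac1u\begin{pmatrix}a&3\\3&b\end{pmatrix},\qquad ab=9+uv.\tag{2}$$

Each part receives a weight proportional to $\rho^{-h}$.

**Table 2.** A reversible model. The last four columns give $(b,u,h)$.

| $a$ | $u^-,u^+$ | $v^-,v^+$ | typical | good leverage | outlier | bad leverage |
|---|---|---|---|---|---|---|
| 6 | 1, 3 | 27, 33 | (15, 3, 1) | (6, 1, 2) | (18, 3, 2) | (7, 1, 3) |
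| 7 | 1, 8 | 33, 40 | (39, 8, 1) | (6, 1, 3) | (47, 8, 2) | (7, 1, 4) |
| 15 | 3, 8 | 27, 87 | (15, 8, 0) | (6, 3, 1) | (47, 8, 3) | (18, 3, 4) |
| 18 | 3, 21 | 33, 87 | (39, 21, 0) | (6, 3, 2) | (102, 21, 2) | (15, 3, 4) |
| 39 | 8, 21 | 33, 189 | (18, 21, 0) | (7, 8, 1) | (102, 21, 3) | (39, 8, 4) |
| 47 | 8, 55 | 40, 87 | (47, 55, 0) | (7, 8, 2) | (102, 55, 1) | (15, 8, 3) |
| 102 | 21, 55 | 87, 189 | (47, 55, 1) | (18, 21, 2) | (102, 55, 2) | (39, 21, 3) |

**Proposition 4.** *Let $\alpha^*\in[1/2,1)$.*

*(a) Table 2 defines a regular model with seven clusters, nonzero slopes, all $\alpha$'s at least $\alpha^*$, and $\kappa=\rho$. It satisfies $p(x,y)=p(y,x)$, so it has a second representation with the same parameters and $X$ as the response.*

*(b) For every $d\ge3$, there are two regular models with different splits and the same density, with nonzero slope matrices and all $\alpha$'s at least $\alpha^*$, such that $k=\tilde k=7$ and $\kappa=\tilde\kappa=\rho$.*

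*(c) Statement (b) also holds with $k=\tilde k=4$ if the requirement on the imbalances is dropped.*

*Proof.* See Appendix D. ∎

Hence Proposition 2(c) is sharp for every $d\ge2$ and every $\alpha^*$, and Proposition 2(a) is sharp for every $d\ge3$.

Table 2 also illustrates Proposition 1. The clusters of the reversed model are the groups of parts with a common $b$. The group $b=102$ consists of four outlier parts, and the group $b=6$ of four good leverage parts.

### 4.2. Completing an arbitrary model

The numbers in Table 2 are special. Nevertheless, every cluster belongs to some ambiguous model.

**Proposition 5.** *There is an absolute constant $M$ with the following property. Take any dimension, any two splits, any model $p$ of the form (1) for the first split, and any $\varepsilon\in(0,1)$. Then there is a model $q$ for the first split, with at most $Mk$ clusters, such that $(1-\varepsilon)p+\varepsilon q$ is also a model for the second split, with at most $Mk$ clusters.*

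*Proof.* See Appendix E. ∎

These models need not be regular, and their $\alpha$'s may lie anywhere in $(0,1)$. The proof gives $M=200\cdot2^{400}$. The point is that $M$ depends neither on the dimension nor on the parameters.

## 5. Operational aspects

The Bayesian information criterion (BIC), commonly used to choose $k$, can also choose the split. Consider finitely many candidates, each consisting of a split, a value of $k$ and a compact set of parameters. Suppose that one candidate contains the true density and that no candidate with another split does. By Proposition 2(a), the latter is automatic if the true model has a nonzero slope and no four concentric clusters.

Then, for independent observations and globally maximized likelihoods, the BIC almost surely selects the true split for all large $n$. The argument is standard. On compact parameter sets $|\ln p(w)|\le C(1+\|w\|^2)$, so the average log-likelihood converges uniformly to its expectation (Jennrich, 1969). For a wrong split, the Kullback–Leibler divergence from the truth attains a positive minimum. This produces a loss of order $n$, which exceeds the $O(\ln n)$ penalty.

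## 6. Discussion

Contaminating the covariates and the errors separately does more than protect the estimates. Under the conditions of Section 3, it makes the distinction between responses and covariates a property of the distribution. Some condition is needed: Table 2 is a mixture of linear models with independent non-Gaussian errors and distinct slopes, and no amount of data can reveal its direction.

Three questions remain open.

- The least number of clusters in a nontrivially reversible bivariate model is six or seven. We have not decided which.
- For $d\ge3$, Proposition 4 exchanges one covariate with one response and leaves the other responses in place. The sharp imbalance for each prescribed pair of splits is not determined here.
- As contamination vanishes, all splits become equivalent. The sample size needed to separate them near this limit remains to be studied.

## Appendix A. Two reductions

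We use the theorem of Yakowitz and Spragins (1968) that a finite mixture of distinct multivariate Gaussian laws determines those laws and their weights. Two representations therefore have the same set of parts, and each part has the same total weight in both.

Given two splits, divide the coordinates into four possibly empty blocks:

- $W_1$, the covariates in both splits;
- $W_2$, the covariates in the first only;
- $W_3$, the covariates in the second only;
- $W_4$, the responses in both.

Call an invertible affine change of variables *admissible* if the new $W_1$ depends only on $W_1$, the new $W_2$ only on $(W_1,W_2)$, and the new $W_3$ only on $(W_1,W_3)$. For either split, the new covariates are an invertible affine function of the old ones. So such a change maps clusters to clusters and preserves $\pi$, $\alpha$ and $\eta$.

**Lemma 1.** *For any cluster of the first model there is an admissible change with the following effect. Under $G(s,t)$, the vectors $W_1$, $W_2$, $W_3-DW_2$, $W_4$ are independent and centred, with covariance matrices $sI$, $sI$, $tI$, $tI$. Here $D$ is a fixed rectangular diagonal matrix with entries $c_1\ge c_2\ge\dots\ge0$.*

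*Proof.* Subtract the centre. Replace $W_2$ and $W_3$ by their residuals on $W_1$, and $W_4$ by its residual on $(W_1,W_2,W_3)$. The coefficients of these regressions do not depend on $(s,t)$. Transform each block linearly so that, under $G(1,1)$, the blocks $W_1,W_2,W_4$ and the residual of $W_3$ on $W_2$ have identity covariance. Finally, rotate $W_2$ and $W_3$ according to a singular value decomposition of the remaining slope matrix. ∎

Consider now quadruples $(a,b,u,v)$ of positive numbers with

$$ab=1+uv.\tag{3}$$

A *row* is a set of four quadruples with the same $a$ and with $(u,v)\in\{u^-,u^+\}\times\{v^-,v^+\}$, where $u^-<u^+$ and $v^-<v^+$. A *column* is defined likewise, with the same $b$.

**Lemma 2.** *Suppose that the second split exchanges $X$ with $Y$, and fix a cluster with $B_j\ne0$. Let $\mathcal S$ be the smallest set of parts that contains this cluster and every cluster, of either model, that it meets. All members of $\mathcal S$ have the same mean. They can be assigned quadruples (3) so that clusters of the first model become rows and clusters of the second become columns, with $u\propto1/s$ and $v\propto t$ in each.*

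*Proof.* Apply Lemma 1, in which now $X=W_2$, $Y=W_3$ and $c_1>0$. The parts of the chosen cluster have the following property: they are centred, and the first coordinates $(X_1,Y_1)$ are positively correlated and independent of all the others.

For either split, this property says that the centre is zero and that the covariate covariance, the slope matrix and the error covariance are block diagonal with a positive leading $1\times1$ block. It therefore passes from one part of a cluster to the other three, and hence to all of $\mathcal S$.

Write the covariance matrix of $(X_1,Y_1)$ as $u^{-1}\left(\begin{smallmatrix}a&1\\1&b\end{smallmatrix}\right)$, and define $v$ by (3). The regression of $Y_1$ on $X_1$ has slope $1/a$, covariate variance $a/u$ and error variance $v/a$. The reverse regression has $1/b$, $b/u$ and $v/b$. The claim follows. ∎

## Appendix B. Proofs of Propositions 1 and 2

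*Proof of Proposition 1.* We construct a nonempty set $\mathcal S$ of parts that contains every cluster it meets, and a function $g$ on $\mathcal S$ with two properties. It is constant on clusters of the second model, and it is a strictly increasing function of $t/s$ on clusters of the first.

*Case 1: $W_1$ and $W_3$ are nonempty.* Let $\mathcal S$ contain all parts. Let $g$ be the variance of a fixed coordinate of $W_3$ divided by that of a fixed coordinate of $W_1$. In the second model both are covariates, so $g$ is constant on clusters. In the first model $g=\gamma_0+\gamma_1t/s$ with $\gamma_1>0$.

*Case 2: $W_2$ and $W_4$ are nonempty.* Let $\mathcal S$ contain all parts. The precision matrix of $G(s,t)$ has diagonal blocks $\Sigma_X^{-1}/s+B'\Sigma_Y^{-1}B/t$ and $\Sigma_Y^{-1}/t$. Let $g$ be its diagonal entry for a fixed coordinate of $W_2$ divided by that for a fixed coordinate of $W_4$. In the second model both are responses, so $g$ is constant on clusters. In the first model again $g=\gamma_0+\gamma_1t/s$ with $\gamma_1>0$.

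*Case 3: neither holds.* If $W_3$ were empty, then $W_4=Y$ would be nonempty, and so would $W_2$, because the splits differ. Hence $W_3$ is nonempty. It follows in turn that $W_1$ is empty, $W_2=X$ is nonempty, and $W_4$ is empty. Thus the splits are exchanged, and some $B_j\neq0$ by nontriviality. Take $\mathcal S$ from Lemma 2 and $g=b=(1+uv)/a$.

In every case, the maximum of $g$ on $\mathcal S$ is attained at all four parts of some cluster of the second model. Each of these parts maximizes $t/s$ in every cluster of the first model that contains it. By Table 1, the unique maximizer is the outlier part. The minimum of $g$ gives the good leverage parts in the same way.

Finally, the two models may be interchanged. Indeed, for exchanged splits, triviality means that $X$ and $Y$ are independent under every part, which is a symmetric condition. ∎

*Proof of Proposition 2.* (a) Some cluster of the second model consists of four outlier parts of the first. They have the same mean and belong to four different clusters.

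(b) Some cluster $j$ of the first model has parts that occur in the second only as outlier parts. Hence
$$\pi_j\le\sum_l\tilde\pi_l\tilde\alpha_{X|l}(1-\tilde\alpha_{Y|l})<1-\alpha^*.$$

(c) By regularity, each part occurs exactly once in each model. The typical part of some cluster $l$ of the second model is the outlier part of some cluster $j$ of the first. Thus
$$\tilde\tau_l=\tau_j\,\frac{1-\alpha_{Y|j}}{\alpha_{Y|j}}\le\frac{\tau_j}{\rho}.$$
So $\max\tau\ge\rho\min\tilde\tau$ and, symmetrically, $\max\tilde\tau\ge\rho\min\tau$. Multiplying gives the result. ∎

## Appendix C. Proof of Proposition 3

By Lemma 2, it suffices to show that a nonempty union of five rows, not necessarily distinct, cannot be a union of columns. Suppose that it is. The setting is symmetric in $u$ and $v$.

### C.1. Notation and basic facts

Call the elements of a row its *corners*, and call $b$ the *level* of a corner. In a row, $b$ increases strictly with $u$ and with $v$. In a column, so does $a$. For a row $K$, let $x_K$ and $y_K$ be the levels at $(u^+,v^-)$ and $(u^-,v^+)$.

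Each level contains a column, and there are at most 20 quadruples. So, besides the lowest level $\underline b$ and the highest level $\overline b$, there are **at most three inner levels**. All $x_K$ and $y_K$ are inner levels.

Every corner lies in a column. It therefore has a *$v$-partner*, which is a corner of another row with the same $b$ and $v$ and a different $u$. It likewise has a $u$-partner. In particular, each value of $u$ or $v$ is used by at least two rows.

Fix a column at level $\underline b$, with values $u_1<u_2$ and $v_1<v_2$. Its elements are the lowest corners of four different rows $Q_{ij}$, $i,j\in\{1,2\}$, where $Q_{ij}$ has $(u^-,v^-)=(u_i,v_j)$. Similarly, a column at level $\overline b$, with values $u_3<u_4$ and $v_3<v_4$, gives four different rows $R_{ij}$, $i,j\in\{3,4\}$, with $(u^+,v^+)=(u_i,v_j)$. In both families, $a$ increases strictly with each index.

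Let $T$ be the row that is not an $R$, and $T'$ the row that is not a $Q$. The least value of $u$ is used by two rows, hence by a $Q$, so it is $u_1$. Likewise, $v_1$ is least and $u_4,v_4$ are greatest.

The *pair at $v_j$* consists of the two $Q$'s with $v^-=v_j$ if $j\le2$, and of the two $R$'s with $v^+=v_j$ if $j\ge3$. Each member has two corners with $v=v_j$. One is at an extreme level. The other, its *free end*, is at an inner level. The pair is *closed* if its free ends have the same level. Considering the partners of the free ends shows that:

- the pair is closed if no third row uses $v_j$;
- if it is not closed and exactly one further row uses $v_j$, then the two corners of that row with $v=v_j$ are at the levels of the two free ends.

Pairs at $u_i$ are treated in the same way.

Call a row *full* if it is both a $Q$ and an $R$. Put $\theta=1/a$. By (3), $b-\theta=\theta uv$, so a full row satisfies $\theta<\underline b$ and

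$$\frac{v^+}{v^-}=\frac{y-\theta}{\underline b-\theta}=\frac{\overline b-\theta}{x-\theta}.\tag{4}$$

Let $K$ and $L$ be full rows with $a_K<a_L$. We need four facts.

**(F1)** *The levels $x_L,y_L$ cannot, in either order, be bounded above by $x_K,y_K$.* The function $(x-\theta)(y-\theta)-(\underline b-\theta)(\overline b-\theta)$ is affine in $\theta$. It vanishes at $1/a<\underline b$ and is positive at $\underline b$, so it is increasing. For $\theta<\underline b$ it also increases with $x$ and $y$. Such a bound would therefore give $a_L\le a_K$.

**(F2)** *If $K,L$ form a closed pair of $R$'s, then $(K,L)=(Q_{11},Q_{22})$.* By symmetry, suppose they share $v^+$ and $y$. By (4), $v^-$ increases strictly with $a$. So does $u^-=(ay-1)/v^+$.

**(F3)** *If $K,L$ form a closed pair of $Q$'s, then $(K,L)=(R_{34},R_{43})$ for a pair at $v_j$, and $(K,L)=(R_{43},R_{34})$ for a pair at $u_i$.* In the first case they share $v^-$ and $x$. By (4), $v^+$ decreases strictly with $a$, while $u^+=(ax-1)/v^-$ increases strictly. The second case is symmetric.

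**(F4)** *If $K,L$ share both $v^-$ and $v^+$, then $x_L<x_K$ and $y_K<y_L$.* This follows by solving (4) for $x$ and $y$.

### C.2. The row $Q_{22}$ does not have the largest $a$

Suppose that it does. Let $w>v_2$ be the value of $v^+$ in $Q_{12}$, and $z>u_2$ the value of $u^+$ in $Q_{21}$.

The corner $(u_1,w)$ of $Q_{12}$ has a $v$-partner $(u',w)$ with $u'>u_1$. If $u'\ge u_2$, the value of $a$ at this partner is

$$a_{Q_{12}}\frac{1+u'w}{1+u_1w}>a_{Q_{12}}\frac{1+u_2v_2}{1+u_1v_2}=a_{Q_{22}},$$

which is impossible. So $u_1<u'<u_2$, and $(u',w)$ is a corner of $Q_{11}$ or $T'$. Symmetrically, one of these two rows has a corner $(z,v')$ with $v_1<v'<v_2$. The two corners cannot both belong to $Q_{11}$, since $u_1<u'<z$. Up to symmetry, two cases remain.

*Case 1: $(u',w)$ belongs to $Q_{11}$ and $(z,v')$ to $T'$.* The second row using $v'$ must be $Q_{21}$, which then has $v^+=v'$.

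The rows $Q_{21},Q_{22},T'$ have $u^+>u_2$. If $Q_{11}$ were an $R$, the other $R$ with $u^+=u'$ would thus be $Q_{12}$. Both would have $(u^+,v^+)=(u',w)$, which is impossible. Hence $Q_{11}=T$, and the other four rows are $R$'s.

The second $R$ with $v^+=v'$ can only be $T'$. Its $u^+$ differs from that of $Q_{21}$, so $T'$ has $u^-=z$. The second row using $u'$ is therefore $Q_{12}$. This is then the only $R$ with $u^+=u'$, a contradiction.

*Case 2: both corners belong to $T'$.* Then $T'$ has values $u'<z$ and $v'<w$, so the pairs at $u_1$ and $v_1$ are closed. Also, $Q_{11}$ or $Q_{12}$ has $u^+=u'$, and $Q_{11}$ or $Q_{21}$ has $v^+=v'$.

Suppose that $Q_{11}$ is an $R$. Then so is one of $Q_{12},Q_{21}$, say $Q_{21}$ by symmetry. By (F3), these two rows are $R_{34}$ and $R_{43}$, so $v_3\le v'<v_2$. But $R_{33}$ is one of $Q_{12},Q_{22},T'$, all of which have $v^+>v_2$. This is a contradiction.

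So the $R$'s are $Q_{12},Q_{21},Q_{22},T'$. Three of them have $u^+>u_2$, hence all four do. Likewise, all four have $v^+>v_2$. Thus $Q_{11}$ has $(u^+,v^+)=(u',v')$, and no third row uses $u_2$ or $v_2$. The pairs at $u_2$ and $v_2$ are closed and consist of full rows. By (F3), $Q_{22}$ is both $R_{34}$ and $R_{43}$, a contradiction.

### C.3. The remaining configurations

By C.2, the largest $a$ belongs to $T'$ alone, and so the smallest belongs to $Q_{11}$ alone. Every corner of $T'$ has the larger $u$ and the larger $v$ of its column. Hence $T'$ uses neither $u_1$ nor $v_1$, and the pairs at $u_1$ and $v_1$ are closed.

If $Q_{11}$ were an $R$, it would be $R_{33}$. One of these two pairs would then consist of full rows, contradicting (F3). So $T=Q_{11}$ and $T'=R_{44}$. Having the smallest $a$, the row $T$ does not use $u_4$, so the pair at $u_4$ is closed too.

The full rows are $\{Q_{12},Q_{21},Q_{22}\}=\{R_{33},R_{34},R_{43}\}$. Among them, $R_{33}$ has the smallest $a$ and $Q_{22}$ the largest. By symmetry we may write

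$$E=Q_{12}=R_{33},\qquad F=Q_{21},\qquad H=Q_{22}.$$

Put $J=R_{43}\in\{F,H\}$. The closed pairs at $v_1$, $u_1$ and $u_4$ give

$$x_T=x_F,\qquad y_T=y_E,\qquad x_{T'}=x_J.\tag{5}$$

The row $E$ shows that $v_2<v_3$. The pair $\{E,H\}$ at $v_2$ is not closed, by (F3). The pair $\{E,J\}$ at $v_3$ is not closed, by (F2). Each needs a third row, so $\{v_T^+,v_{T'}^-\}=\{v_2,v_3\}$.

Of the two corners of $T$ with $v=v_T^+$, the lower is at level $y_T$ and the higher is above $x_T$. Of the two corners of $T'$ with $v=v_{T'}^-$, the higher is at level $x_{T'}$. Matching these corners with the free ends and using (5), we obtain one of the following:

- **(I)** $y_E=\min(x_E,x_H)$, $\;x_F<\max(x_E,x_H)$, $\;x_J=\max(y_E,y_J)$;
- **(II)** $y_E<y_J$, $\;x_F<y_J$, $\;x_J=\max(x_E,x_H)$.

Suppose that $J=H$. By (F4), $x_H<x_E$ and $y_E<y_H$. Then (I) gives $y_E=x_H=y_H$, and (II) gives $x_H=x_E$. Both are impossible.

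So $J=F$, $H=R_{34}$ and $a_E<a_F<a_H$. Both $E$ and $H$ have $(u^+,v^-)=(u_3,v_2)$, whence $x_H<x_E$.

Under (I), we have $x_H=y_E$ and $x_F<x_E$. Applying (F1) to $E,H$ gives $y_H>x_E$. Applying it to $E,F$ gives $y_F>y_E$, so $x_F=y_F$. Therefore
$$y_E<x_F<x_E<y_H.$$

Under (II), we have $x_F=x_E>x_H$. Applying (F1) to $F,H$ gives $y_H>y_F$. Therefore
$$x_H<x_F<y_F<y_H.$$

Either way there are four inner levels, which is the final contradiction. ∎

## Appendix D. Proof of Proposition 4

(a) Direct multiplication confirms (2) for each entry of Table 2. In each line,
$$h_{\rm typical}+h_{\rm bad}=h_{\rm good}+h_{\rm outlier}.$$
So the weights have the product form of Table 1, with
$$\frac{\alpha_X}{1-\alpha_X}=\rho^{\,h_{\rm good}-h_{\rm typical}}\ge\rho,\qquad\frac{\alpha_Y}{1-\alpha_Y}=\rho^{\,h_{\rm outlier}-h_{\rm typical}}\ge\rho.$$
The slopes $3/a$ are distinct, so the model is regular. Since $h_{\rm typical}$ takes the values 0 and 1, we have $\kappa=\rho$.

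Finally, whenever $(b,u,h)$ appears in line $a$, the entry $(a,u,h)$ appears in line $b$. By (2), exchanging the two coordinates permutes the 28 parts and preserves their weights.

(b) Make the following replacements in Table 2, keeping $h$:

- the values $6,7,15,18,39,47,102$ of $a$ and $b$ become $1,2,4,8,16,32,64$;
- the values $1,3,8,21,55$ of $u$ become $1,4,16,64,256$;
- the values $27,33,40,87,189$ of $v$ become $1,2,4,8,16$.

Every entry now satisfies $ab=uv$. Associate with it the law of $(W_2,W_3,W_4)$ given by

$$W_2\sim N(0,a/u),\quad W_3\sim N(0,b/u),\quad W_4=(W_2+W_3)\mathbf 1+e,\quad e\sim N(0,vI_{d-2}),\tag{6}$$

where $W_2,W_3,e$ are independent.

Take $W_2$ as the only covariate and fix $a$. The covariate variance is proportional to $1/u$, and the slope vector is $(0,1,\dots,1)'$. Since $b/u=v/a$, the error covariance matrix is proportional to $v$. So each line defines a cluster. The ratio $\operatorname{Var}(W_3)/\operatorname{Var}(e_1)=1/a$ differs between lines, which gives regularity.

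The symmetry of the table shows that the density is unchanged when $W_2$ and $W_3$ are exchanged. This gives the second representation, with $W_3$ as the only covariate. The weights are those of (a).

(c) Use (6) with
$$a=2^i4^j,\qquad b=2^{i'}4^{j'},\qquad u=4^{j+j'},\qquad v=2^{i+i'},\qquad i,j,i',j'\in\{0,1\},$$
and with weights proportional to $\rho^{\,j+j'-i-i'}$. Again $ab=uv$. Each of the four values of $a$ gives a cluster with both $\alpha$'s equal to $\alpha^*$, and the construction is symmetric in $a$ and $b$. ∎

The hypercube in (c) is an instance of the switching components used in discrete tomography (Herman and Kuba, 1999).

## Appendix E. Proof of Proposition 5

It suffices to treat $k=1$ and then mix the results with weights $\pi_j$.

### E.1. A finite pattern

Let $\Lambda=\{1,\dots,20\}^2$. A *rectangle* is a set of four cells $\{i,i'\}\times\{j,j'\}$.

A subset of $\Lambda$ with no rectangle has at most 99 cells, by the counting argument of Kővári et al. (1954). Indeed, if it has $r_i$ cells with first index $i$, then $\sum_i\binom{r_i}2\le\binom{20}2=190$. By convexity, 100 cells would make this sum at least 200.

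Consider the $200\cdot2^{400}$ pairs $(F,\lambda)$ with $F\subseteq\Lambda$ and $\lambda\in\Lambda\setminus F$. Four pairs whose cells form a rectangle are a *first-kind block* if they share $F$, and a *second-kind block* if they share $F\cup\{\lambda\}$.

Delete pairs one at a time, for as long as possible, by the following rules. A pair that lies in no surviving first-kind block is deleted and charged to $F$. Otherwise, a pair that lies in no surviving second-kind block is deleted and charged to $F\cup\{\lambda\}$.

The cells charged to one set under one rule contain no rectangle, since the first of the four to be deleted would still have been in a block. So at most $2\cdot99\cdot2^{400}$ pairs are deleted. A nonempty set $\mathcal E$ survives, and it is a union of blocks of each kind. After relabelling the indices, $\mathcal E$ contains a first-kind block with cells $\{1,2\}^2$. Call its common set $F_0$.

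### E.2. The Gaussian parts

Put the given cluster in the form of Lemma 1. Choose distinct positive $u_1,\dots,u_{20}$ and distinct positive $v_1,\dots,v_{20}$ with
$$u_1=v_1=1,\qquad u_2=1/\eta_X,\qquad v_2=\eta_Y.$$
For $c\ge0$ and $F\subseteq\Lambda$, define
$$\Phi_c(F)=\prod_{(i,j)\in F}(c^2+u_iv_j)\Big/\prod_{(i,j)\in F_0}(c^2+u_iv_j).$$

Couple the $m$th coordinates of $W_2$ and $W_3$, and give this couple the constant $c=c_m$. An uncoupled coordinate is treated as one member of a couple with $c=0$, whose other member is discarded.

For $(F,\lambda)\in\mathcal E$ with $\lambda=(i,j)$, put $u=u_i$ and $v=v_j$. Define a centred Gaussian law under which $W_1$, $W_4$ and the couples are independent, with covariance matrices $I/u$, $vI$ and

$$\frac1u\begin{pmatrix}a&c\\c&b\end{pmatrix},\qquad a=\frac1{\Phi_c(F)},\qquad b=\Phi_c(F\cup\{\lambda\}).$$

Since $ab=c^2+uv$, these matrices are positive definite.

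For the first split, a couple has covariate variance $a/u$, slope $c/a$ and error variance $v/a$. On a first-kind block every $a$ is constant, so the block gives the four parts of a cluster for the first split. For the second split the corresponding quantities are $b/u$, $c/b$ and $v/b$. So each second-kind block gives the four parts of a cluster for the second split. The chosen block at $F_0$ has $a=1$ and gives the parts of the original cluster.

### E.3. The weights

For each $e\in\mathcal E$, choose a first-kind block containing $e$ and set both its $\alpha$'s to $1/2$. Let $q$ be the average of these clusters. Then $(1-\varepsilon)p+\varepsilon q$ is a mixture of the laws indexed by $\mathcal E$, with a strictly positive weight vector $\omega$.

For each $e$, also choose a second-kind block containing $e$. Take its $\alpha$'s in $\{\delta,1-\delta\}$ so that $e$ has weight $(1-\delta)^2$. Let $m_e(\delta)\in\mathbb R^{\mathcal E}$ be the resulting probability vector.

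As $\delta\to0$, the matrix with columns $m_e(\delta)$ tends to the identity. For small $\delta>0$, the equation $\sum_e\tilde\pi_e\,m_e(\delta)=\omega$ therefore has a strictly positive solution, whose entries sum to one. This is the required model for the second split. Both it and $q$ have $|\mathcal E|\le200\cdot2^{400}$ clusters. ∎
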